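# Moment Truncation for Controlled Convex Sweeping Processes Has Worst-Case Order 3/5 in Dimension at Least Six

Claude

*Autonomous unpublished manuscript*

***Abstract*—The discrete-time optimal control problem for a sweeping process is a linear program over measures. We determine how much of its value can be lost when the dynamics are imposed only on moments of degree at most $d$. For bounded drift and cost that are Lipschitz in the state, and a Lipschitz moving compact convex set, the loss is at most $Cd^{-3/5}$. The constant is independent of the time step, the initial distribution and the shape of the set. In dimension at least six, this worst-case bound is attained up to a constant, already with one scalar control and a linear cost. One fixed problem in dimension eight attains it for all $d$, up to a logarithmic factor, as the time step tends to zero. The lower bounds pass to the corresponding semidefinite relaxations. The upper bound concerns the program with exact support constraints.**

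***Index Terms*—Sweeping process; Optimal control; Occupation measure; Moment truncation; Convergence rate; Polynomial approximation.**

## I. Introduction

A sweeping process describes a state that is pushed by the boundary of a moving convex set [2], [3]. Chhatoi, Tanwani and Henrion [1] extended the occupation measure approach to optimal control [4] to these systems. Their numerical method starts from a linear program with one measure per time step. They study its limit as the step $\tau$ tends to zero and, for fixed $\tau$, the convergence of its moment relaxations.

In a computation, consecutive measures are linked by finitely many moments. At every step, the optimizer may therefore replace the distribution of the state by any other admissible distribution with the same moments up to degree $d$. By Jackson's theorem, one such replacement gains at most $O(1/d)$. Summing over the steps gives $O(1/(\tau d))$, which is useless on a fine grid. We ask how much the optimizer can gain from arbitrarily many replacements. In the worst case, the answer is of order $d^{-3/5}$.

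Among the existing quantitative results, [5] proves the rate $O(1/\log\log d)$ for the moment-sum-of-squares (SOS) hierarchy in polynomial optimal control, and [6] obtains polynomial rates under regularity assumptions. Both combine a polynomial approximation of the value function with an effective Positivstellensatz. Neither treats normal cone dynamics. Sharp rates are known for some static problems, see for instance [7]. We know of no earlier work that identifies the sharp exponent for sweeping processes.

Our upper bound uses sup-convolution [8] and an averaging of translated subsolutions in the spirit of [9]. Polynomials resolve finer scales near the boundary of a convex body, a fact developed in [10], [11]. We exploit it through a kernel built from Macbeath regions [12] and the weights of the universal barrier [13]. The additional property needed here is that the kernel is almost invariant under translation. Our lower bound adapts Bernstein's classical obstruction to approximating $|r|$ by polynomials [15]. It also uses the familiar device of performing a contraction by rotating through extra dimensions, as in [14].

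### A. Problem Setting

Consider the system
$$\dot x(t)\in f(x(t),u(t))-\mathcal N_{S(t)}(x(t)),\qquad u(t)\in U,\quad t\in[0,T],\tag{1}$$
where $x(t)\in\mathbb R^n$, the set $U$ is nonempty and compact, and $\mathcal N$ is the outward normal cone. We fix a constant $\Lambda\ge\max\{1,T\}$ and write $\mathbb B$ for the closed unit ball.

**Assumption 1.** Each $S(t)$ is a nonempty compact convex subset of $\Lambda\mathbb B$, and $S$ is $\Lambda$-Lipschitz for the Hausdorff distance $d_H$.

**Assumption 2.** The drift $f$ and the cost $\mathcal L$ are continuous on $\Lambda\mathbb B\times U$, bounded by $\Lambda$, and $\Lambda$-Lipschitz in $x$.

Let $\tau=T/N$, $t_k=k\tau$ and $S_k=S(t_k)$. With $P_A$ the projection onto $A$, the discrete dynamics are
$$x_{k+1}=G_k(x_k,u_k):=P_{S_{k+1}}\big(x_k+\tau f(x_k,u_k)\big).\tag{2}$$
Let $V_k(x)$ be the minimum of $\tau\sum_{i=k}^{N-1}\mathcal L(x_i,u_i)$ over trajectories with $x_k=x$. For an initial distribution $\nu\in\mathcal P(S_0)$, the optimal value is $J^\tau[\nu]=\int V_0\,d\nu$.

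The degree $d$ truncation of the linear program of [1, Section III] is
$$\begin{aligned}J_d^\tau[\nu]=\min\ &\sum_{k=0}^{N-1}\tau\int\mathcal L\,d\mu_k\\ \text{s.t. }&\int v\,d\mu_0=\int v\,d\nu,\qquad \int v\,d\mu_{k+1}=\int v\circ G_k\,d\mu_k\\ &\text{for all }v\in\mathbb R[x]_d\text{ and }0\le k<N,\end{aligned}\tag{3}$$
where $\mu_k\in\mathcal P(S_k\times U)$ for $k<N$ and $\mu_N\in\mathcal P(S_N)$. We study the gap
$$\Gamma_d^\tau[\nu]:=J^\tau[\nu]-J_d^\tau[\nu].$$
It is nonnegative and nonincreasing in $d$.

### B. Contribution

- Under Assumptions 1 and 2, we prove $\Gamma_d^\tau[\nu]\le C(n,\Lambda)\,d^{-3/5}$ for all $d$, $\tau$ and $\nu$ (Theorem 1). The sets may be nonsmooth and may have empty interior.
- For every large $d$, we construct a moving set in $\mathbb R^6$ and an initial distribution with $\Gamma_d^\tau[\nu]\ge c\,d^{-3/5}$ for all small $\tau$ (Theorem 2). The constants $c$ and $\Lambda$ are absolute.
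- We construct one problem in $\mathbb R^8$ for which $\liminf_{\tau\to0}\Gamma_d^\tau[\nu]=d^{-3/5+o(1)}$ (Theorem 3).

### C. Outline

Section II gives the dual form of the gap. Section III proves the upper bound and Section IV the lower bound. Section V discusses semidefinite relaxations, and Section VI presents the fixed example. Two auxiliary lemmas are proved in the appendices.

### D. Notation

We write $\mathcal P(A)$ for the Borel probability measures on $A$ and $\mathbb R[x]_d$ for the polynomials of degree at most $d$. The positive constants $C,c$ may change from line to line. They depend only on $n$ and $\Lambda$ in Sections II and III, and they are absolute in Sections IV and VI. The notation $a\asymp b$ means $cb\le a\le Cb$.

## II. The Truncated Program and Its Dual

In this section, we express the gap in terms of polynomials and collect some elementary estimates.

**Definition 1.** A *subsolution of degree $d$* is a sequence $v_0,\dots,v_N\in\mathbb R[x]_d$ such that $v_N\le0$ on $S_N$ and
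$$v_k(x)\le\tau\mathcal L(x,u)+v_{k+1}(G_k(x,u))\quad\text{on }S_k\times U,\quad 0\le k<N.\tag{4}$$

By backward induction, every subsolution satisfies $v_k\le V_k$ on $S_k$.

**Lemma 1.** *The gap $\Gamma_d^\tau[\nu]$ is the infimum of $\int(V_0-v_0)\,d\nu$ over all subsolutions of degree $d$.*

*Proof.* The Lagrangian of (3) is
$$\int v_0\,d\nu+\sum_{k<N}\int(\tau\mathcal L+v_{k+1}\circ G_k-v_k)\,d\mu_k-\int v_N\,d\mu_N.$$
It is affine and continuous in each group of variables, and the measures range over a convex weak-$\star$ compact set. By Sion's theorem [16], we may minimize over the measures first. This replaces each integral against $\mu_k$ by the minimum of its integrand. Adding constants to the $v_k$ does not change the Lagrangian, so all these minima can be normalized to zero. Hence $J_d^\tau[\nu]$ is the supremum of $\int v_0\,d\nu$ over subsolutions. ∎

For $x\in S_k$ and $x^+=G_k(x,u)$, we have
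$$x^+=x+\tau f(x,u)-\tau\zeta,\qquad\zeta\in\mathcal N_{S_{k+1}}(x^+),\qquad|\zeta|\le2\Lambda,\tag{5}$$
because $\tau|\zeta|$ is the distance from $x+\tau f(x,u)$ to $S_{k+1}$. The maps $G_k(\cdot,u)$ are $(1+\tau\Lambda)$-Lipschitz. Thus $V_k$ is bounded by $\Lambda^2$ and has Lipschitz constant at most $L_V:=\Lambda^2e^{\Lambda^2}$.

We use two classical inequalities for a polynomial $q$ of degree $m$ [15]. If $|q|\le1$ on an interval of length $l$, then $|q'|\le2m^2/l$ there (Markov). If $|q|\le1$ on $[-\frac12,\frac12]$, then $|q''|\le Cm^2$ on $[-\frac14,\frac14]$ (Bernstein).

For $m\ge2$, define the Fejér polynomial $F_m$, of degree $m-1$, by
$$F_m(m^2\sin^2\varphi)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^2.$$
It satisfies
$$0\le F_m(t)\le\min\{1,1/t\}\ \text{ and }\ |F_m'(t)|\le2\ \text{ on }[0,m^2],\qquad F_m\ge\tfrac18\ \text{ on }[0,2].\tag{6}$$
The derivative bound is Markov's inequality. For the last bound, take $\varphi\in[0,\pi/2]$ and note that $m^2\sin^2\varphi\le2$ gives $m\varphi\le\pi/\sqrt2$.

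## III. Convergence Rate of the Truncated Program

In this section, we construct subsolutions of degree $O(\theta^{-5})$ with error $O(\theta^3)$, for any $\theta\in(0,1]$. Lemma 2 shows that a regularized value function tolerates translations which almost stay in the constraint set. Lemma 3 gives a polynomial kernel concentrated on such translations.

Throughout the section,
$$\varepsilon=\theta^3,\qquad a(z)=|z|+\frac{|z|^2}{\varepsilon},\qquad D_A(x,z)=\operatorname{dist}(x+z,A)+\operatorname{dist}(x-z,A).$$

### A. Translated subsolutions

For $x\in\mathbb R^n$, let
$$W_k(x)=\max_{y\in S_k}\Big\{V_k(y)-\frac{|x-y|^2}{2\varepsilon}\Big\}.$$

**Lemma 2.** *For $x\in S_k$ and $z\in\mathbb R^n$,*
$$|W_k(x)-V_k(x)|\le C\varepsilon,\qquad|W_k(x+z)-W_k(x)|\le Ca(z).\tag{7}$$
*If moreover $k<N$, $u\in U$ and $x^+=G_k(x,u)$, then*
$$W_k(x+z)-W_{k+1}(x^++z)\le\tau\mathcal L(x,u)+C\tau\Big(\varepsilon+a(z)+\frac{D_{S_{k+1}}(x^+,z)}{\varepsilon}\Big).\tag{8}$$

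*Proof.* Let $y$ be a maximizer for $W_k(x+z)$ and put $q=x+z-y$. Comparison with the candidate $x$ gives $|q|^2-|z|^2\le2\varepsilon L_V(|q|+|z|)$. Hence
$$|q|\le|z|+2\varepsilon L_V,\qquad|x-y|\le2|z|+2\varepsilon L_V.$$
The case $z=0$ gives the first bound in (7). The second follows by using the maximizer at each of the points $x$ and $x+z$ as a candidate at the other.

Let $y^+=G_k(y,u)$ and $q^+=x^++z-y^+$. Let $\zeta$ and $\zeta'$ be the normals in (5) for $x$ and $y$. Since $V_k(y)\le\tau\mathcal L(y,u)+V_{k+1}(y^+)$, the left side of (8) is at most
$$\tau\mathcal L(y,u)+\frac{|q^+|^2-|q|^2}{2\varepsilon}\le\tau\mathcal L(y,u)+\frac\tau\varepsilon\,q^+\cdot\big(f(x,u)-f(y,u)-\zeta+\zeta'\big).$$
We have $|q^+|\le C(|z|+\varepsilon)$. The drift term and the replacement of $\mathcal L(y,u)$ by $\mathcal L(x,u)$ therefore contribute at most $C\tau(\varepsilon+a(z))$. For the normals, convexity gives
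$$\begin{aligned}-\zeta\cdot q^+&=\zeta\cdot(y^+-x^+)+\zeta\cdot\big((x^+-z)-x^+\big)\le|\zeta|\operatorname{dist}(x^+-z,S_{k+1}),\\ \zeta'\cdot q^+&=\zeta'\cdot(x^++z-y^+)\le|\zeta'|\operatorname{dist}(x^++z,S_{k+1}).\end{aligned}$$
This proves (8). ∎

### B. A polynomial kernel adapted to a convex set

**Lemma 3.** *Let $A\subset\Lambda\mathbb B$ be nonempty, compact and convex, and put $K_i=A+i\theta^2\mathbb B$. There is a continuous kernel $\kappa:K_1\times\mathbb R^n\to[0,\infty)$, of class $\mathcal C^1$ in $x$ and vanishing for $|z|>C$, with the following properties.*

*(a) For every continuous $W$, the function $x\mapsto\int W(x+z)\kappa(x,z)\,dz$ agrees on $K_1$ with a polynomial of degree at most $C\theta^{-5}$.*

*(b) The mass $\int\kappa(x,z)\,dz$ differs from $1$ by at most $C\theta^9$ and is $C\theta^4$-Lipschitz in $x$.*

*(c) We have $\int a(z)\kappa(x,z)\,dz\le C\theta^5$ and $\int a(z)|\nabla_x\kappa(x,z)|\,dz\le C\theta^3$.*

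*(d) If $A'$ is compact and convex, $d_H(A,A')\le\theta^2$ and $x\in A'$, then $\int D_{A'}(x,z)\kappa(x,z)\,dz\le C\theta^6$.*

*Proof.* The proof has four steps.

1) *Local norms.* For a unit vector $\xi$, let $\ell_\xi(x)=\max_{y\in K_5}\xi\cdot(y-x)$. This function is affine in $x$, and $\theta^2\le\ell_\xi\le R:=2\Lambda+9$ on $K_4$. For $x\in K_4$, define the norms
$$\|z\|_x=\max_{|\xi|=1}\frac{|\xi\cdot z|}{\ell_\xi(x)},\qquad|z|_x=\max\Big\{\|z\|_x,\frac{|z|}\theta\Big\}\le\frac{|z|}{\theta^2}.$$
For $z\ne0$, both points $x\pm z/\|z\|_x$ lie in $K_5$.

If $\|x-y\|_y\le\frac12$, then $\ell_\xi(x)\ge\frac12\ell_\xi(y)$ for every $\xi$. Using this also with $x$ and $y$ exchanged, we get
$$\min\{1,|x-y|_x\}\asymp\min\{1,|x-y|_y\},\qquad x,y\in K_4.\tag{9}$$

Let $w_y$ be the probability measure on the unit sphere with density proportional to $\ell_\xi(y)^{-n}$. It is the law of the direction $\xi$ of a uniform point $p$ in the polar body $\Pi=(K_5-y)^\circ$, and $|p|\le1/\ell_\xi(y)$. Choose $p_0\in\Pi$ with $|p_0\cdot z|=\|z\|_y$. On the subset $\frac34p_0+\frac14\Pi$ of $\Pi$, we have $|p\cdot z|\ge\frac12\|z\|_y$. Consequently,
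$$w_y\Big\{\xi:\frac{|\xi\cdot z|}{\ell_\xi(y)}\ge\frac12\|z\|_y\Big\}\ge4^{-n}.\tag{10}$$

2) *A polynomial squared distance.* Let $m=\lceil R/\theta\rceil$ and $E(t)=\int_0^tF_m^2$. By (6), on $[0,m^2]$,
$$E(t)\asymp\min\{t,1\},\quad|E(t)-E(1)|\asymp\min\{|t-1|,1\},\quad|t-1|E'(t)\le\min\{|t-1|,1\}.$$
For $x,y\in K_4$, set
$$\Phi(x,y)=E\Big(\frac{|x-y|^2}{\theta^2}\Big)+\int\Big[E\Big(\frac{\ell_\xi(x)}{\ell_\xi(y)}\Big)-E(1)\Big]^2dw_y(\xi).$$
This is a polynomial in $x$ of degree at most $4m$, with $0\le\Phi\le3$. The ratio $t=\ell_\xi(x)/\ell_\xi(y)$ satisfies $t-1=\xi\cdot(y-x)/\ell_\xi(y)$. Thus (9) and (10) give
$$\Phi(x,y)\asymp\min\{1,|x-y|_x^2\}.\tag{11}$$

Now translate $x$ and $y$ together. The first term of $\Phi$ does not change. The gradient of $t$ is $(t-1)\xi/\ell_\xi(y)$, and the logarithm of the density of $w_y$ has gradient of norm at most $2n\theta^{-2}$. Hence, for fixed $z$,
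$$\big|\nabla_x[\Phi(x,x+z)]\big|\le C\theta^{-2}\Phi(x,x+z).\tag{12}$$

3) *Localization.* Let $m'=\lceil2\theta^{-4}\rceil$ and
$$H(x,y)=F_{m'}\big(\theta^{-8}\Phi(x,y)\big)^{n+4}.$$
Its degree in $x$ is at most $C\theta^{-5}$. By (6) and (12),
$$H(x,x+z)+\theta^2\big|\nabla_x[H(x,x+z)]\big|\le C\big(1+\theta^{-8}\Phi(x,x+z)\big)^{-n-2}.\tag{13}$$
If $|z|\le\theta^2$, then $|z|_x\le1$ and $\Phi\asymp|z|_x^2$. If $|z|>\theta^2$, then $\Phi\ge c\theta^2$, so the right side of (13) is at most $C\theta^{6n+12}$.

Let $\omega(x)$ be the volume of $\{z:|z|_x\le\theta^4\}$. Then $\omega(x)\ge c\theta^{6n}$, and homogeneity gives
$$\int|z|_x^i\,\big(1+\theta^{-8}|z|_x^2\big)^{-n-2}dz\le C\omega(x)\theta^{4i},\qquad i=0,1,2.\tag{14}$$
For $y\in K_3$, put $Z(y)=\int_{|z|\le\theta^2}H(y,y+z)\,dz$. The integrand is at least $c$ when $|z|_y\le c\theta^4$. With (13) and (14), this shows
$$Z\asymp\omega,\qquad|\nabla\log Z|\le C\theta^{-2}.\tag{15}$$

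Choose a $\mathcal C^1$ cutoff $0\le\chi\le1$, equal to $1$ on $K_2$ and supported in $K_3$, with $|\nabla\chi|\le C\theta^{-2}$. For $x\in K_1$, define
$$\kappa_0(x,z)=\frac{\chi(x+z)H(x,x+z)}{Z(x+z)},$$
extended by zero when $x+z\notin K_3$. By (13) and (15),
$$\kappa_0+\theta^2|\nabla_x\kappa_0|\le\begin{cases}C\omega(x)^{-1}\big(1+\theta^{-8}|z|_x^2\big)^{-n-2},&|z|\le\theta^2,\\ C\theta^{12},&\theta^2<|z|\le R,\end{cases}\tag{16}$$
and $\kappa_0=0$ for $|z|>R$. The substitution $y=x+z$ shows that $\kappa_0$ has property (a).

4) *Normalization.* For $|z|\le\theta^2$, (15) gives $Z(x)/Z(x+z)=1+O(|z|/\theta^2)$. Since $|z|\le\theta|z|_x$, the polynomial $b(x)=1-\int\kappa_0(x,z)\,dz$ satisfies
$$|b|\le C\theta^3,\qquad|\nabla b|\le C\theta^{-2}\quad\text{on }K_1.$$
Set $\kappa=(1+b+b^2)\kappa_0$. This kernel is nonnegative and still satisfies (a) and (16). Its mass is $1-b^3$, which proves (b). Property (c) follows from (14), (16) and $|z|\le\theta|z|_x$.

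For (d), note that $K_5\subset A'+6\theta^2\mathbb B$. If $0<|z|\le\theta^2$, then $\|z\|_x\le1$. Convexity of the distance to $A'$, along the segments from $x$ to $x\pm z/\|z\|_x$, gives
$$D_{A'}(x,z)\le12\theta^2\|z\|_x.$$
By (14), these $z$ contribute at most $C\theta^6$. The remaining ones contribute at most $C\theta^{12}$. ∎

### C. The upper bound

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C=C(n,\Lambda)$ such that*
$$0\le\Gamma_d^\tau[\nu]\le Cd^{-3/5}$$
*for every $d\ge1$, every $N\ge1$ and every $\nu\in\mathcal P(S_0)$.*

*Proof.* Let $\Delta=\theta^2/(2\Lambda)$, and let $\psi_j$, $j\ge0$, be the piecewise affine hat functions on the nodes $j\Delta$. Let $\kappa_j$ be the kernel of Lemma 3 for $A=S(\min\{j\Delta,T\})$, and let $\mathcal T_jW$ be the polynomial in Lemma 3(a). Define
$$p_k=\sum_j\psi_j(t_k)\,\mathcal T_jW_k.$$
If $|t_k-j\Delta|\le2\Delta$, then $d_H(A,S_k)\le\theta^2$. By (7) and Lemma 3(b),(c),
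$$|\mathcal T_jW_k-W_k|\le C\theta^5\quad\text{on }S_k.\tag{17}$$

We claim that, for $x\in S_k$ and $x^+=G_k(x,u)$,
$$p_k(x)-p_{k+1}(x^+)\le\tau\mathcal L(x,u)+C\tau\theta^3.\tag{18}$$
If $\tau>\Delta$, this follows from (17) and (8) with $z=0$, because $\theta^5\le C\tau\theta^3$.

Suppose $\tau\le\Delta$. For each $j$ occurring in $p_k$ or $p_{k+1}$, both $t_k$ and $t_{k+1}$ are within $2\Delta$ of $j\Delta$. Write
$$\begin{aligned}\mathcal T_jW_k(x)-\mathcal T_jW_{k+1}(x^+)={}&\int W_k(x+z)\big[\kappa_j(x,z)-\kappa_j(x^+,z)\big]dz\\&+\int\big[W_k(x+z)-W_{k+1}(x^++z)\big]\kappa_j(x^+,z)\,dz.\end{aligned}$$
In the first integral, substitute $W_k(x+z)=W_k(x)+O(a(z))$. Lemma 3(b),(c) bounds that integral by $C\theta^3|x^+-x|\le C\tau\theta^3$. By (8) and Lemma 3(b)–(d), the second integral is at most
$$\tau\mathcal L(x,u)+C\tau\big(\varepsilon+\theta^5+\theta^6/\varepsilon\big)\le\tau\mathcal L(x,u)+C\tau\theta^3.$$
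Since the $\psi_j$ sum to one, the change of weights contributes
$$\sum_j\big(\psi_j(t_k)-\psi_j(t_{k+1})\big)\big(\mathcal T_jW_{k+1}-W_{k+1}\big)(x^+)\le C\frac\tau\Delta\theta^5\le C\tau\theta^3.$$
This proves (18).

By (7) and (17), $|p_k-V_k|\le C\theta^3$ on $S_k$. For large enough $C'$, the polynomials $v_k=p_k-C'\theta^3(1+T-t_k)$ therefore form a subsolution with $V_0-v_0\le C\theta^3$. Its degree is at most $C''\theta^{-5}$.

For $d\ge C''$, take $\theta=(C''/d)^{1/5}$ and apply Lemma 1. For smaller $d$, use $\Gamma_d^\tau[\nu]\le2\Lambda^2$. ∎

## IV. Optimality of the Rate

In this section, we prove the matching lower bound. We include a speed parameter $\gamma$ for use in Section VI.

**Theorem 2.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $d^{-1/10}\le\gamma\le1$, and take*
$$n=6,\qquad T=1,\qquad U=[-1,1],\qquad f(x,u)=\gamma ue_4,\qquad\mathcal L(x,u)=x_1.$$
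*There exist a $\gamma$-Lipschitz map $S$, with nonempty compact convex semialgebraic values in $4\mathbb B$, and a measure $\nu\in\mathcal P(S(0))$ such that*
$$\Gamma_d^\tau[\nu]\ge c\,(\gamma/d)^{3/5}$$
*for all sufficiently small $\tau$.*

Taking $\gamma=1$ and appending zero coordinates shows that Theorem 1 is sharp for every $n\ge6$.

We write $x=(s,p,y,w,r,h)$, so the cost is $s$ and the control acts on $w$. The moving set performs $M$ cycles. In a region of size $\varepsilon$, each cycle lets the control move the state along a level set of $s+|r|$, but hardly lets it lower the level. A nearly optimal subsolution must then reproduce the kink of $|r|$ with accuracy $\varepsilon/M$.

The cycles also keep a long parabolic arc reachable. This controls the size of the subsolution along the arc and limits its accuracy at the kink to $1/d$. For $\gamma=1$, the construction allows $\varepsilon=\theta^3$ and $M\asymp\theta^{-2}$, which gives the exponent $3/5$.

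### A. Continuous-time trajectories

We describe the cycles in continuous time. By Moreau's theorem [2], the process $-\dot x\in\mathcal N_{A(t)}(x)$ for an $l$-Lipschitz moving closed convex set has a unique solution from each point of $A(0)$, and $|\dot x|\le l$. Subtracting $\gamma e_4\int u$ reduces (1), with the drift of Theorem 2, to this case.

We use three consequences. The dynamics decouple on product sets. The control has no effect while the set imposes $w=0$. In that case, a curve in $S(t)$ is the solution if its velocity is an inner normal to some convex set containing $S(t)$.

**Lemma 4.** *Let $S$ be $1$-Lipschitz, $T=1$ and $f=\gamma ue_4$ with $0<\gamma\le1$. Given a measurable control with $|u|\le1$, let $u_k$ be its average on $[t_k,t_{k+1}]$. If the solutions of (1) and (2) agree at one grid time, then $|x(t_k)-x_k|\le5\sqrt\tau$ at all later grid times.*

This estimate is classical [2]. Its proof is recalled in Appendix A.

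### B. Construction of one cycle

Let $\Diamond=\{(s,p):|s|+|p|\le1\}$. The first ingredient acts on the coordinates $(s,p,y,w)$.

**Lemma 5.** *There is a $1$-Lipschitz path $A(t)$, $0\le t\le t_A$, of compact convex semialgebraic subsets of $\mathbb R^4$, beginning and ending at $[-1,1]^2\times\{0\}^2$, with the following properties. Start $\dot x\in ue_4-\mathcal N_{A(t)}(x)$, $|u|\le1$, at $(s,p,0,0)$. Denote the endpoint by $(s',p',0,0)$ and put $z=\min\{s+|p|,1\}$.*

*(i) For every control, $(s',p')\in\Diamond$ and $s'+|p'|\ge z$.*

*(ii) Every $(s',p')\in\Diamond$ with $s'+|p'|=z$ is obtained from some control.*

*(iii) For $s\ge0$, there is a control, depending continuously in $L^1$ on $(s,p)$, for which $s'=s$.*

The proof is given in Appendix B.

Let $\theta>0$ be small and $\varepsilon=\theta^3$. For $0\le h_*\le1$, define the convex sets
$$\mathcal R(h_*)=\big\{|s|\le\varepsilon,\ p=y=w=0,\ |r|\le1,\ h_*+r^2\le h\le3\big\}$$
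and
$$\begin{aligned}\mathcal R(h_*;\sigma,\varphi)=\big\{&|s|,|p|\le\varepsilon,\ y=w=0,\ |r|\le1,\\&h_*+\max\{r^2,\ \sigma+\theta|p\cos\varphi-r\sin\varphi|\}\le h\le3\big\}.\end{aligned}$$
The second entry of the maximum describes a shallow wedge. Cycle $j$ leads from $\mathcal R(h_j)$ to $\mathcal R(h_{j+1})$, where the heights $h_j$ are fixed below. It has seven stages, each run at Hausdorff speed at most one.

1. Wait at $\mathcal R(h_j)$ for a time $\theta^2$.
2. Enlarge the set to $\mathcal R(h_j;0,0)$ by Minkowski interpolation, then increase $\sigma$ to $\theta^2$.
3. Increase $\varphi$ from $0$ to $\pi/2$, raising $\sigma$ by $\theta^2$ per radian.
4. The set is now the product of $\varepsilon A(0)$ and a set in the $(r,h)$-plane. Keep the second factor fixed and let the first follow $\varepsilon A(t/\varepsilon)$.
5. Decrease $\varphi$ to $0$, again raising $\sigma$ by $\theta^2$ per radian.
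6. Lower $\sigma$ to $-\theta^4$, which removes the wedge. Then shrink the range of $p$ to $\{0\}$, returning to $\mathcal R(h_j)$.
7. Increase $h_*$ from $h_j$ to $h_{j+1}$.

We always have $\sigma\le5\theta^2$, so the wedge attains the maximum only where $|r|\le3\theta$. There its height changes by at most $5\theta^2$ per radian in stages 3 and 5. Stages 1–6 can therefore be completed in time at most $C_0\theta^2$, with $C_0\ge1$ absolute. We set
$$h_j=10C_0j\theta^2,\qquad X_j(s,r)=(s,0,0,0,r,h_j+r^2),\qquad\Sigma_j=X_j([-\varepsilon,\varepsilon]\times[-1,1]).$$
A full cycle lasts at most $11C_0\theta^2$. For general $\gamma$, we slow it down by the factor $\gamma$.

**Lemma 6.** *There is a continuous function $\lambda$ on $[-\varepsilon,\varepsilon]$, with $|\lambda(p)|\le|p|$ and $|\lambda(p)-p|\le C\theta^2|p|$, such that the following holds for cycle $j$ started at $X_j(s,r)$.*

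*(i) If $(s,r)\in\varepsilon\Diamond$, every control leads to a point $X_{j+1}(s',\lambda(p'))$ with $(s',p')\in\varepsilon\Diamond$ and $s'+|p'|\ge s+|r|$.*

*(ii) If $(s,r)\in\varepsilon\Diamond$, every $(s',p')\in\varepsilon\Diamond$ with $s'+|p'|=s+|r|$ occurs in (i).*

*(iii) For $(s,r)\in[0,\varepsilon]\times[-1,1]$, some control, depending continuously in $L^1$ on $(s,r)$, returns the first coordinate to the value $s$.*

*(iv) Let $t_{k_j}$ be the first grid time at or after the start of cycle $j$. For small $\tau$, every discrete trajectory with $x_{k_j}\in\Sigma_j$ satisfies $x_{k_{j+1}}\in\Sigma_{j+1}$.*

*Proof.* The coordinate $s$ can change only in stage 4. Thus (iii) follows from Lemma 5(iii) and continuous dependence on the initial state.

For (i) and (ii), let $r_0$ be the initial value of $r$, so $|r_0|\le\theta^3$. Stage 2 lifts the point vertically to height $h_j+\theta^2$. In stage 3, consider the curve
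$$(p,r,h)=(r_0\sin\varphi,\ r_0\cos\varphi,\ h_j+\sigma).$$
It lies in the moving set and on the edge of the wedge. With $\mathbf n=(\cos\varphi,-\sin\varphi)$, its derivative in $\varphi$ is $(r_0\mathbf n,\theta^2)$. Every point $(\bar p,\bar r,\bar h)$ of the wedge satisfies
$$r_0\,\mathbf n\cdot(\bar p,\bar r)+\theta^2(\bar h-h_j-\sigma)\ge(\theta^3-|r_0|)\,|\mathbf n\cdot(\bar p,\bar r)|\ge0.$$
The velocity is therefore an inner normal, and the curve is the solution. It ends with $(p,r)=(r_0,0)$.

Stage 4 replaces $(s,r_0)$ by $(s',p')$ according to Lemma 5. The same computation shows that stage 5 ends with $(p,r)=(0,p')$. Stage 6 does not move the point.

In stage 7, the point rests until the parabola reaches it. It then moves in the $(r,h)$-plane with velocity $(-2r,1)/(1+4r^2)$ per unit of rise. The final value of $r$ defines $\lambda(p')$, which is independent of $s'$ and $j$ and has the stated properties.

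For (iv), a discrete step has length at most $3\gamma\tau$, and $h-r^2$ is $3$-Lipschitz for $|r|\le1$. At the first grid time in stage 7, we therefore have
$$h-r^2\le h_j+9(C_0\theta^2+\gamma\tau)<h_{j+1}.$$
Each later step up to $k_{j+1}$ either leaves the point fixed or projects it onto the current parabola. So $h-r^2\le h_{j+1}$ persists. Since $x_{k_{j+1}}\in\mathcal R(h_{j+1})$, equality holds at that index. ∎

### C. Proof of Theorem 2

We choose absolute constants in the following order: a small $\beta\le1/(100C_0)$, a small $\eta\le\beta$, and a large $d_0$. The constants $C$ below do not depend on these choices. Put
$$\theta=(\eta\gamma/d)^{1/5},\qquad M=\lfloor\beta\gamma\theta^{-2}\rfloor.$$
For $d\ge d_0$ and $\gamma\ge d^{-1/10}$, the parameter $\theta$ is small and
$$M\ge4,\qquad d\varepsilon\ge d^{1/3},\qquad\theta^5\le\frac{\beta\varepsilon}M,\qquad\frac\varepsilon M\le\frac{2\eta}{\beta d}.\tag{19}$$

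Let $S$ perform the cycles $0,\dots,M-1$ and then stay at $\mathcal R(h_M)$. Note that $h_M\le1$, and that each cycle lasts at most $11C_0\beta/M$. The final waiting time $T'$ thus lies in $[\frac12,1]$. We let $t_{k_M}$ be its first grid time. Since $|s|\le C\varepsilon$ on every $S(t)$, the cost of a cycle is at most $C\beta\varepsilon/M$ in absolute value.

Let $\nu$ be the image under $X_0$ of the equal mixture of the uniform distributions on $[-\varepsilon,\varepsilon]\times[-1,1]$ and on $[0,\varepsilon]\times\{0\}$.

Suppose that $\Gamma_d^\tau[\nu]<\beta\varepsilon$ along a sequence $\tau\to0$. By Lemma 1, there are subsolutions $v^\tau$ with
$$\int(V_0-v_0^\tau)\,d\nu<\beta\varepsilon.\tag{20}$$
The functions $q_j^\tau=v_{k_j}^\tau\circ X_j$ are polynomials in $(s,r)$ of degree at most $2d$. We derive a contradiction in four steps.

1) *Bounds on a long rectangle.* We have $v_k^\tau\le V_k$ and $|V_k|\le C\varepsilon$. By (20), the mean of $|q_0^\tau|$ over $[-\varepsilon,\varepsilon]\times[-1,1]$ is at most $C\varepsilon$. Expansion in Legendre polynomials shows that a univariate polynomial of degree $m$ is bounded on an interval by $(m+1)^2$ times its mean absolute value. Applying this in each variable gives $|q_0^\tau|\le Cd^4$ on the rectangle. By (4), $|v_k^\tau|\le Cd^4$ at every point reachable from $\Sigma_0$ at time $t_k$.

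Average the controls of Lemma 6(iii) over the grid. By Lemmas 4 and 6(iv), this gives a continuous map $\Theta_j$ on $[0,\varepsilon]\times[-1,1]$ such that $X_{j+1}(\Theta_j(s,r))$ is reachable from $X_j(s,r)$ under (2). This map changes $s$ by at most $5\sqrt\tau$. By the bound on the step length, it changes $r$ by at most $34C_0\theta^2$.

Suppose a point $\zeta$ lies in a subrectangle $\Pi$ with these margins. Brouwer's theorem, applied to $\zeta'\mapsto\zeta+\zeta'-\Theta_j(\zeta')$, shows that $\zeta\in\Theta_j(\Pi)$. Since $34C_0M\theta^2\le\frac12$, induction gives, for small $\tau$,
$$|q_j^\tau|\le Cd^4\quad\text{on }[\tfrac\varepsilon4,\tfrac{3\varepsilon}4]\times[-\tfrac12,\tfrac12],\qquad0\le j\le M.\tag{21}$$

The degree is fixed. Along a subsequence, each $q_j^\tau$ therefore converges locally uniformly on $\mathbb R^2$ to a polynomial $q_j$ satisfying (21). By (4) and Lemmas 4 and 6(iv),
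$$q_j(s,r)\le q_{j+1}(s',r')+C\beta\varepsilon/M\tag{22}$$
whenever a continuous-time control takes $X_j(s,r)$ to $X_{j+1}(s',r')$. The final waiting period gives $q_M(s,r)\le T's$ on $[-\varepsilon,\varepsilon]\times[-1,1]$.

2) *The slope along $r=0$.* For $0\le z\le\varepsilon$, put
$$g_j(z)=q_j(z,0),\qquad l(z)=T'(z-\varepsilon)/2.$$
By Lemma 6(ii), the state can return to $(z,0)$ in every cycle. In the last cycle, it can instead choose $(s',p')=(\frac{z-\varepsilon}2,\frac{z+\varepsilon}2)$. Hence (22) gives
$$g_0-C\beta\varepsilon\le g_j\le l+C\beta\varepsilon,\qquad0\le j<M.\tag{23}$$

By Lemma 6(i), every continuous-time trajectory from $X_0(z,0)$ ends with $(s,r)\in\varepsilon\Diamond$ and $s+|r|\ge z-CM\theta^5$. On $\varepsilon\Diamond$ we have $s\ge(s+|r|-\varepsilon)/2$. The total cost is thus at least $l(z)-C\beta\varepsilon$. By Lemma 4, the same bound holds for $V_0(X_0(z,0))$, up to an error that tends to zero uniformly with $\tau$.

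It follows from (20) that the mean of $l-g_0$ on $[0,\varepsilon]$ is at most $C\beta\varepsilon$. Together with (23), this yields
$$\int_0^\varepsilon|g_j-l|\,dz\le C\beta\varepsilon^2,\qquad0\le j<M.\tag{24}$$

3) *A polynomial close to a kink.* Fix a smooth probability density $\rho_0$ supported in $(\frac14,\frac12)$, and let $\rho(s)=\varepsilon^{-1}\rho_0(s/\varepsilon)$. Define
$$Q_j(r)=\int\rho(s)q_j(s,r)\,ds,\qquad Y_j(t)=\int\rho(z-t)g_j(z)\,dz\quad(0\le t\le\varepsilon/2).$$
By (24), for $j<M$,
$$|Y_j|\le C\varepsilon,\qquad|Y_j'-T'/2|\le C\beta,\qquad|Y_j''|\le C/\varepsilon.$$
We now fix $\beta$ so that $\frac18\le Y_j'\le1$.

Let $|r|\le\varepsilon/4$. By the intermediate value theorem, there is $\tilde r$ with $\lambda(\tilde r)=r$ and $|\tilde r|\le\varepsilon/2$. It satisfies $|\tilde r-r|\le C\theta^5$. For $s$ in the support of $\rho$, Lemma 6(ii) allows the two consecutive transitions
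$$(s+|\tilde r|,0)\ \longrightarrow\ (s,r)\ \longrightarrow\ (s+|r|,0).$$
Apply (22) to both and integrate against $\rho$. Using $|Y_{j-1}'|\le1$ and (19), we obtain
$$Y_{j-1}(|r|)-C\varepsilon/M\le Q_j(r)\le Y_{j+1}(|r|)+C\varepsilon/M,\qquad1\le j\le M-2.$$

Let $Q$ and $Y$ be the averages of $Q_j$ and $Y_j$ over these $j$. Shifting the index by one changes the average of the $Y_j$ by at most $C\varepsilon/M$. Thus $|Q(r)-Y(|r|)|\le C\varepsilon/M$. With $P=Q-Q(0)$ and $\alpha=Y'(0)\in[\frac18,1]$, Taylor's formula and (19) give
$$\big|P(r)-\alpha|r|\big|\le C\Big(dr^2+\frac\eta{\beta d}\Big),\qquad|r|\le\varepsilon/4.\tag{25}$$
The polynomial $P$ has degree at most $2d$, and $|P|\le Cd^4$ on $[-\frac12,\frac12]$ by (21).

4) *Bernstein's inequality.* Let $B(r)=F_d(d^2r^2)^8$. For $|r|\le\varepsilon/4$, (25) gives $|P(r)|\le C(1+d^2r^2)/d$, so $|PB|\le C/d$ by (6). For $\varepsilon/4\le|r|\le\frac12$,
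$$|PB|\le Cd^4(d\varepsilon)^{-16}\le C/d.$$
The degree of $PB$ is at most $18d$. Bernstein's inequality gives $|(PB)''|\le Cd$ on $[-\frac14,\frac14]$.

Now $P(0)=0$, the polynomial $B$ is even, and $B\ge8^{-8}$ for $|r|\le1/d$. Hence
$$P(r)+P(-r)\le Cdr^2,\qquad|r|\le1/d.$$
Insert $r=t/d$ and use (25), which applies because $1/d\le\varepsilon/4$. For an absolute constant $C_1\ge1$,
$$\frac t4\le C_1\Big(t^2+\frac\eta\beta\Big),\qquad0<t\le1.$$
This fails for $t=1/(8C_1)$ if $\eta<\beta/(64C_1^2)$.

With this choice of $\eta$, we conclude that $\Gamma_d^\tau[\nu]\ge\beta\varepsilon=\beta(\eta\gamma/d)^{3/5}$ for all small $\tau$. ∎

## V. Computational Aspects

Theorem 1 shows that test polynomials of degree $O(\delta^{-5/3})$ give accuracy $\delta$ in (3) on every grid. Theorem 2 shows that this order is necessary in the worst case when $n\ge6$.

A semidefinite relaxation of (3) replaces the existence of the measures by necessary conditions on their moments. Its value is therefore at most $J_d^\tau[\nu]$. This applies to the relaxations of [1, Section V], with $d$ the largest degree of a test monomial in the state. Larger moment matrices, or auxiliary variables describing the sets and the projections, cannot remove the gap of Theorem 2 while these test functions stay the same.

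Theorem 1 does not bound the degree of the SOS multipliers needed to certify (4). That degree depends on the algebraic description of the data and is a separate question.

## VI. Example

The moving set in Theorem 2 depends on $d$. In this section, we combine these sets into a single problem.

**Theorem 3.** *There is a problem in $\mathbb R^8$ satisfying Assumptions 1 and 2, with polynomial control-affine drift, scalar control, linear cost and a fixed initial distribution $\nu$, such that for all $d\ge2$,*
$$c\,d^{-3/5}(\log d)^{-22/5}\le\liminf_{\tau\to0}\Gamma_d^\tau[\nu]\le\sup_\tau\Gamma_d^\tau[\nu]\le Cd^{-3/5}.$$

*Proof.* Let $j_0$ be large. For $j\ge j_0$, Theorem 2 applies with degree $2^j$ and speed $\gamma_j=1/(128j^4)$. Denote the resulting set and measure by $S^j$ and $\nu^j$. Introduce the unit vectors $\pi^j=(\sqrt{1-j^{-2}},\,j^{-1})$. On the state space $(\pi,x)\in\mathbb R^2\times\mathbb R^6$, take
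$$S(t)=\overline{\operatorname{conv}}\bigcup_{j\ge j_0}\{\pi^j\}\times S^j(t),\qquad f=\Big(\pi,\ \frac{\pi_2^4}{128}\,ue_4\Big),\qquad\mathcal L=x_1.$$
Let $\nu=\sum_jw_j\,\delta_{\pi^j}\otimes\nu^j$, with weights $w_j$ proportional to $j^{-2}$. The map $S$ is bounded and $1$-Lipschitz, so Theorem 1 gives the upper bound.

We claim that (2) preserves each slice $\{\pi^j\}\times S^j$ and acts there as in problem $j$. Let $x^+$ and $\zeta$ be the successor and the normal in (5) for that problem, so $|\zeta|\le2\gamma_j$. It suffices to show that $(\pi^j,\zeta)$ is normal to $S(t_{k+1})$ at $(\pi^j,x^+)$. The required inequality is clear against points of the same slice. For $i\ne j$ and $x'\in S^i(t_{k+1})$,
$$\pi^j\cdot(\pi^i-\pi^j)+\zeta\cdot(x'-x^+)\le-\tfrac12|\pi^i-\pi^j|^2+16\gamma_j\le0,$$
because $|\pi^i-\pi^j|\ge1/(2j^2)$. This proves the claim.

A subsolution of degree $d\le2^j$ therefore restricts to a subsolution of problem $j$, and the value functions agree on the slice. Since $V_0-v_0\ge0$, Lemma 1 and Theorem 2 give
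$$\Gamma_d^\tau[\nu]\ge c\,w_j(\gamma_j2^{-j})^{3/5}\ge c\,j^{-22/5}2^{-3j/5}$$
for small $\tau$. Take the least $j\ge j_0$ with $2^j\ge d$. ∎

## VII. Conclusion

We determined the worst-case error caused by imposing the dynamics of a controlled convex sweeping process on moments of degree at most $d$. Under Assumptions 1 and 2, it is $O(d^{-3/5})$ uniformly in the time step, and this order is attained in every dimension $n\ge6$. The lower bounds use rapidly deforming sets and initial distributions that are not Dirac measures. We have not determined the sharp exponent for static sets, for Dirac initial data, or for $n\le5$.

## Appendix A. Proof of Lemma 4

*Proof.* Subtract $\gamma e_4\int_0^tu$ from the states and the sets. The drift disappears from both (1) and (2), and the new set $\tilde S$ is $2$-Lipschitz. Let $x$ be the continuous solution and $\hat x$ the piecewise affine interpolant of the discrete one. Both have speed at most $2$. On $(t_k,t_{k+1})$, the vector $-\dot{\hat x}$ is normal to $\tilde S(t_{k+1})$ at $\hat x(t_{k+1})$. Therefore
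$$\begin{aligned}\dot x\cdot(x-\hat x)&\le2\operatorname{dist}(\hat x,\tilde S(t))\le8\tau,\\ \dot{\hat x}\cdot(\hat x-x)&\le\dot{\hat x}\cdot(\hat x(t_{k+1})-x)\le2\operatorname{dist}(x,\tilde S(t_{k+1}))\le4\tau.\end{aligned}$$
Adding and integrating gives $|x-\hat x|^2\le24\tau$. ∎

## Appendix B. Proof of Lemma 5

*Proof.* Use the coordinates $a=s+p$ and $b=s-p$, which are orthogonal with a common scale. Then $s+|p|=\max\{a,b\}$, and $\Diamond$ becomes $[-1,1]^2$.

On a bounded family of states in the plane $y=w=0$, the following operations are realized by Lipschitz paths of compact convex semialgebraic sets.

- *Change of set.* If two sets contain all current states, their Minkowski interpolation moves none of them. We use this between the other operations.
- *Clamp.* Shrinking a rectangle projects each coordinate onto its final interval.
- *Fold.* A half-plane can be reflected onto the complementary one. In $(a,b,y)$-space, intersect a large ball centered on the fold line with a dihedral sector whose edge is that line. Close the sector from angle $\pi$ to $0$, keeping one face fixed. Points on the fixed face rest. Points on the moving face rotate with it, because their velocity is an inner normal.

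First fold the half-plane $\{b>a\}$, and clamp to $[-1,1]\times\{0\}$. The state becomes $(a,b)=(z,0)$.

Next keep the factors $a\in[-1,1]$ and $y=0$, and work in the $(b,w)$-plane. Enlarge the origin to the segment $\{b=w\in[-1,9]\}$ and wait for time $14$. Then enlarge the segment to $[-1,9]^2$, and shrink the range of $w$ to $\{0\}$. Every control ends at a point $(a,b)=(z,b_0)$ with $b_0\in[-1,9]$.

During the wait, $\dot b=2u/3$ in the interior of the segment. Each $b_0\in[-1,9]$ is therefore obtained by using $u=3b_0/28$ during the wait and $u=0$ otherwise.

Now fold the half-planes $\{a+b>2\}$, $\{b-a>4\}$ and $\{a+b<-2\}$, in this order. For $|z|\le1$, the point $(z,b_0)$ goes to
$$\begin{cases}(z,\ b_0),&-1\le b_0\le2-z,\\(2-b_0,\ 2-z),&2-z\le b_0\le4+z,\\(-2-z,\ 6-b_0),&4+z\le b_0\le6-z,\\(b_0-8,\ z),&6-z\le b_0\le9.\end{cases}$$
Finally, clamp to $[-1,1]^2$ and return to the initial set.

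In each of the four cases one coordinate is at least $z$, and the clamp preserves this. This proves (i). The choices $b_0\in[-1,z]$ and $b_0\in[7,8+z]$ give all points of $[-1,1]^2$ with $\max\{a,b\}=z$, which proves (ii).

If $s\ge0$, then $s\le z\le1$. The value $b_0=2s-z$ thus lies in $[-1,1]$ and depends continuously on $(s,p)$. It gives $s'=(z+b_0)/2=s$, which proves (iii). ∎
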